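\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\def\e{\varepsilon}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Th}{Theorem}[section]

\begin{document}

\begin{center}
\textbf{Parallel algorithms and probability of large deviation:\\
the optimal trade-off between workers, time and confidence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study convex stochastic optimization by $K$ workers, each of which computes $N$ stochastic subgradients, sees no objective values, and communicates only at the end. Dvurechensky, Gasnikov and Lagunovskaya showed under tail assumptions that about $\ln(1/\sigma)$ workers reach accuracy $O(N^{-1/2})$ with probability $1-\sigma$. Assuming only a finite second moment, we determine the best possible accuracy, up to an absolute constant, for all $K$, $N$, $\sigma\le1/20$ and every dimension $n$. For $K\ge\ln(1/\sigma)$ it is
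\[
N^{-1/2}\big(\ln(1/\sigma)/K\big)^{1/\max\{n,2\}}.
\]
No logarithmic factor is lost, even in the critical dimension $2$, and the constants do not depend on $n$. When only a moment of order $p\in(1,2)$ is finite, the critical dimension moves to $p/(p-1)$, and our bounds match up to a constant in each fixed dimension.
\end{abstract}

\section{Introduction}
Let $Q$ be a convex compact set with nonempty interior in a real vector space $E$ of dimension $n$. This paper deals with the problem
\begin{equation}\label{eq:prob}
f_*=\min_{x\in Q}f(x),
\end{equation}
where the convex function $f$ can be accessed only through stochastic subgradients. The main example is $f(x)=\E_\xi f(x,\xi)$ with convex $f(\cdot,\xi)$. A random point $\hat x\in Q$ is called an $(\e,\sigma)$-solution if $\Prob\{f(\hat x)-f_*>\e\}\le\sigma$. Throughout, $\ell=\ln(1/\sigma)$.

In a \emph{$(K,N)$-method}, each of $K$ workers computes at most $N$ stochastic subgradients. A worker chooses its query points from its own earlier answers and a shared random seed. The output is an arbitrary measurable function of the seed and of all the answers. No further queries are allowed once the answers have been pooled.

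The main theorem of Dvurechensky, Gasnikov and Lagunovskaya \cite{DGL}, which addresses a question of Nesterov (see \cite{NV}), is about such a method. It says that the average of $K=\lceil2\ell\rceil$ runs of Stochastic Mirror Descent, each of length $N=O(M^2\bar R^2/\e^2)$, is an $(\e,\sigma)$-solution. Here $M^2$ bounds the second moment of the stochastic subgradient, and $\bar R^2$ bounds the Bregman divergence from \emph{every} point of $Q$ to a solution. The stochastic subgradient must be bounded or light-tailed, or else have a polynomial tail, in which case $\sigma$ is restricted. The theorem promises nothing for additional workers.

Our goal is to find what $(K,N)$-methods can achieve for all values of the parameters. We assume only that the moment of some order $p\in(1,2]$ is at most $M^p$, and that the divergence from the \emph{starting} point to a solution is at most $R^2$. Put $q=p/(p-1)$ and
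\begin{equation}\label{eq:psi}
\psi=\begin{cases}
\min\Big\{1,\big(\frac{\ell}{KN}\big)^{1/q}\Big\}&\text{if }K\le\ell\text{ or }n\le q,\\[6pt]
N^{-1/q}\big(\frac{\ell}{K}\big)^{1/n}&\text{if }K>\ell\text{ and }n>q.
\end{cases}
\end{equation}
Theorem \ref{Th:up} gives accuracy $C_pMR\psi$ for every norm and prox-function, with $C_p$ depending only on $p$. Theorem \ref{Th:low} shows that accuracy below $n^{1/2-1/p}MR\psi/720$ is impossible on the Euclidean ball. For $p=2$, the case of \cite{DGL}, the minimax accuracy is therefore $MR\psi$ up to absolute constants. The guarantee of \cite{DGL} is the single point $K\asymp\ell$ of this trade-off, and for $K\gg\ell$ the accuracy is of strictly smaller order. For $p<2$ the two bounds differ by the factor $n^{1/p-1/2}$, which we have not removed. We count oracle calls only and do not optimize constants or arithmetic cost.

For a single worker, heavy tails are well understood. Truncated mirror descent was analyzed in \cite{NNTJ}, and sharp confidence bounds under a $p$-th moment are in \cite{Liu,Zhang}. The optimal failure exponent under sub-Gaussian noise is in \cite{vP}. The boosting and selection procedures of \cite{DDXZ,SZ,JST} avoid function values, but make new queries after the candidates have been collected. The parallel lower bounds of \cite{Nem,Wood} show that $N^{-1/2}$ cannot be improved when the dimension grows polynomially with $N$. Our lower bound gives this as soon as $n\ge\max\{3,\ln(K/\ell)\}$. Lower bounds in fixed dimension for batches of non-adaptive queries are proved in \cite{DRY}.

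The work closest to ours in technique is that of Salehkaleybar, Sharifnassab and Golestani \cite{SSG1,SSG2}. They obtain the rate $N^{-1/2}K^{-1/\max\{n,2\}}$, up to logarithmic and dimension-dependent factors, in a different model: workers see whole sample functions, and the bottleneck is the length of the messages. Here messages are unrestricted and the bottleneck is the locality of the oracle. We borrow their idea of summing estimated increments along a multi-resolution tree.

Our approach has two parts. For $n>q$, the workers run mirror descent in small cells, and the results are averaged with exponential weights computed from line integrals of stochastic subgradients. For $n\le q$, the workers query uniformly random points, and the answers are used to track the level sets of $f$ by ellipsoids. In both parts convexity replaces a union bound over all locations, which is why no logarithm is lost.

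\section{Stochastic Mirror Descent with truncation}
In this section we describe the procedure run by one worker and bound an exponential moment of its residual. Fix a norm $\|\cdot\|$ on $E$ with conjugate norm $\|\cdot\|_*$. A call at $x\in Q$ returns $G(x,\xi)$, where $G$ is measurable and $\xi$ is drawn independently for each call. We assume that
\begin{equation}\label{eq:As}
g(x):=\E_\xi G(x,\xi)\in\partial f(x),\qquad \E_\xi\|G(x,\xi)\|_*^p\le M^p,\qquad x\in Q.
\end{equation}
Then $f$ is $M$-Lipschitz, and for $x,y\in Q$
\begin{equation}\label{eq:line}
f(y)-f(x)=\int_0^1\la g(x+t(y-x)),y-x\ra\,dt .
\end{equation}
Let $d$ be continuously differentiable and $1$-strongly convex on $Q$. Put $x^0=\arg\min_Qd$ and $V_z(x)=d(x)-d(z)-\la\nabla d(z),x-z\ra$. We are given $R>0$ such that $V_{x^0}(x_*)\le R^2$ for a solution $x_*$ of \eqref{eq:prob}. Replacing $Q$ by $\{x\in Q:V_{x^0}(x)\le R^2\}$ and $d$ by $V_{x^0}$ changes neither $f_*$ nor the dimension. So we may and do assume that
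\begin{equation}\label{eq:norm}
0\le d(x)\le R^2,\qquad\|x-y\|\le3R\qquad\text{for all }x,y\in Q.
\end{equation}

We use Stochastic Mirror Descent (SMD) \cite{NJLS}, discarding large answers in the spirit of \cite{NNTJ}. For a run of length $N$, put $\lambda=MN^{1/p}$, $h=R/\lambda$, $G_k=G(x^k,\xi^k)$, $\hat G_k=G_k\mathbf 1\{\|G_k\|_*\le\lambda\}$ and
\begin{equation}\label{eq:SMD}
x^{k+1}=\arg\min_{x\in Q}\big\{h\la\hat G_k,x\ra+V_{x^k}(x)\big\},\qquad
\bar x^N=\frac1N\sum_{k=0}^{N-1}x^k .
\end{equation}
Computing $\bar x^N$ takes $N-1$ oracle calls.

\begin{Prop}\label{Prop:smd}
Under \eqref{eq:As} and \eqref{eq:norm}, with $\delta=4MRN^{-1/q}$,
\[
\E\exp\big((f(\bar x^N)-f_*)/\delta\big)\le e^2 .
\]
\end{Prop}

\begin{proof}
We have $V_{x^0}(x_*)\le d(x_*)-d(x^0)\le R^2$. The standard inequality for the mirror step \cite{NJLS}, summed over $k<N$, gives
\[
\sum_k\la\hat G_k,x^k-x_*\ra\le\frac{R^2}h+\frac h2\sum_k\|\hat G_k\|_*^2 .
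\]
Put
\[
v_k=\frac{x^k-x_*}{4R\lambda},\qquad W_k=\frac{\|G_k\|_*}\lambda,\qquad
Y_k=\Big(\frac{W_k^2}8-\la G_k,v_k\ra\Big)\mathbf 1\{W_k\le1\}.
\]
Since $N\delta=4R\lambda$, convexity yields
\begin{equation}\label{eq:smd1}
\frac{f(\bar x^N)-f_*}{\delta}\le\sum_k\la g(x^k),v_k\ra\le\frac14+\sum_k\big(\la g(x^k),v_k\ra+Y_k\big).
\end{equation}
Note that $|\la G_k,v_k\ra|\le\frac34W_k$. We claim that $e^{Y_k}\le1-\la G_k,v_k\ra+W_k^p$. If $W_k>1$, the left side is $1$ and the claim is clear. If $W_k\le1$, then $|Y_k|\le\frac78W_k$, and the claim follows from $e^y\le1+y+y^2$ for $|y|\le1$ and from $(\frac18+\frac{49}{64})W_k^2\le W_k^p$.

Given the past, $W_k^p$ has mean at most $1/N$. Hence $\exp(\la g(x^k),v_k\ra+Y_k)$ has conditional mean at most $e^{1/N}$. By \eqref{eq:smd1}, the expectation in the statement is at most $e^{5/4}$.
\end{proof}

\begin{Cor}\label{Cor:avg}
For all $K,N\ge1$ and $\sigma\in(0,1)$, averaging of SMD runs gives a $(K,N)$-method whose output is an $(\e,\sigma)$-solution with $\e=12MR(\lceil\ell/K\rceil/N)^{1/q}$.
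\end{Cor}

\begin{proof}
Each worker performs $t=\lceil\ell/K\rceil$ independent runs of length $\lfloor N/t\rfloor+1>N/t$. Let $\delta$ correspond to this length, and let $\hat x$ be the average of all $k=Kt\ge\ell$ results. By convexity and independence, $\E\exp(k(f(\hat x)-f_*)/\delta)\le e^{2k}$. Therefore $\Prob\{f(\hat x)-f_*>3\delta\}\le e^{-k}\le\sigma$.
\end{proof}

For $p=2$, $K=\lceil\ell\rceil$ and $N=\lceil144M^2R^2/\e^2\rceil$, this is already the guarantee of \cite{DGL}, without tail assumptions and with $R$ in place of $\bar R$. We will also need a scalar version of the same estimate, of the type introduced by Catoni \cite{Cat12}. Write $[u]=u\mathbf 1\{|u|\le1\}$.

\begin{Lem}\label{Lem:mean}
Let $X_1,\dots,X_s$ be i.i.d.\ with mean $\mu$ and $\E|X_1|^p\le v^p$. For $\beta>0$, the \emph{$\beta$-truncated mean} $\hat\mu=\beta^{-1}\sum_k[\beta X_k/s]$ satisfies
\[
\E\exp\big(\pm\beta(\hat\mu-\mu)\big)\le\exp\big((\beta vs^{-1/q})^p\big).
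\]
\end{Lem}

\begin{proof}
Checking $|u|\le1$ and $|u|>1$ separately gives $e^{[u]}\le1+u+|u|^p$. Hence $\E e^{\pm[\beta X_k/s]}\le\exp(\pm\beta\mu/s+(\beta v/s)^p)$. Multiply these inequalities and use $p/q=p-1$.
\end{proof}

\section{Parallelization and upper bounds for probability of large deviation}
There are two known ways to combine independent runs: choosing the best one and averaging \cite{DGL}. Neither can profit in general from $K\gg\ell$, since with a noiseless oracle all runs coincide. We therefore give different tasks to different workers. This leads to our main result.

\begin{Th}\label{Th:up}
Let \eqref{eq:As} hold and $V_{x^0}(x_*)\le R^2$. For all $K,N\ge1$ and $\sigma\in(0,1/20]$ there is a $(K,N)$-method which outputs an $(\e,\sigma)$-solution of \eqref{eq:prob} with
\[
\e=C_pMR\,\psi,
\]
where $\psi$ is defined in \eqref{eq:psi} and $C_p$ depends only on $p$.
\end{Th}

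By \eqref{eq:norm}, every point has residual at most $3MR$. The case $K\le\ell$ thus follows from Corollary \ref{Cor:avg}. The remaining cases are Propositions \ref{Prop:high} and \ref{Prop:low}. Below, $|A|$ is the volume of a set $A$.

\begin{Prop}\label{Prop:high}
If $n>q$ and $K\ge\ell\ge1$, there is a $(K,N)$-method which outputs an $(\e,\sigma)$-solution with $\e=C_pMRN^{-1/q}(\ell/K)^{1/n}$. The output is a weighted average of SMD runs, and each worker sends at most one point and one number.
\end{Prop}

\begin{proof}
Put $\gamma=(\lfloor q\rfloor+1-q)/2$, so that $n\ge q+2\gamma$, and
\[
b=1+\frac3{1-2^{-\gamma(p-1)}},\qquad r_0=12b\,(\ell/K)^{1/n}.
\]
The number $b$ depends only on $p$. If $r_0>1/2$, Corollary \ref{Cor:avg} suffices. Otherwise choose an integer $J\ge1$ with $r:=2^{-J}\in[r_0,2r_0)$, and put
\[
N_1=\lceil N/2\rceil,\qquad m=\lceil n+\ell\rceil,\qquad\delta=4MRrN_1^{-1/q},\qquad\beta=m/\delta .
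\]

\emph{Step 1: cells and a tree.}
By Fubini's theorem, $\int_Q|Q\cap(2o-Q)|\,do=2^{-n}|Q|^2$. So there is $o\in Q$ for which the symmetric convex body $S=(Q-o)\cap(o-Q)$ has volume at least $2^{-n}|Q|$; this argument is from \cite{Stein}. Let $\|\cdot\|_S$ be the norm with unit ball $S$. By \eqref{eq:norm}, $\|\cdot\|\le3R\|\cdot\|_S$.

For $1\le j\le J$, let $\mathcal C_j$ be a maximal subset of $Q$ with pairwise $\|\cdot\|_S$-distances greater than $2^{-j}$. The sets $c+2^{-j-1}S$, $c\in\mathcal C_j$, are disjoint and lie in $Q+2^{-j-1}(Q-o)$. Comparing volumes,
\begin{equation}\label{eq:net}
\#\mathcal C_j\le(2^{j+2}+2)^n\le(6\cdot2^j)^n .
\end{equation}
Form a tree with root $o$ and levels $\mathcal C_1,\dots,\mathcal C_J$. The parent of $c\in\mathcal C_1$ is $o$. For $j\ge2$, the parent of $c\in\mathcal C_j$ is a point of $\mathcal C_{j-1}$ at $\|\cdot\|_S$-distance at most $2^{1-j}$, which exists by maximality. An edge entering level $J-i$ then has $\|\cdot\|$-length at most $6Rr2^i$.

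The cells $Q_c=Q\cap(c+rS)$, $c\in\mathcal C_J$, cover $Q$. The function $d_c(x)=r^2d(o+(x-c)/r)$ is defined and $1$-strongly convex on $Q_c$. The pair $(Q_c,d_c)$ satisfies \eqref{eq:norm} with $rR$ in place of $R$.

\emph{Step 2: the method.}
To \emph{sample a segment} $[x,y]$ means to draw $t$ uniformly from $[0,1]$ and compute $\la G(x+t(y-x),\xi),y-x\ra$. By \eqref{eq:line}, the result has mean $f(y)-f(x)$. Its $p$-th absolute moment is at most $(M\|y-x\|)^p$.

Each cell receives $m$ workers. Worker $k$ of cell $c$ performs an SMD run of length $N_1$ on $(Q_c,d_c)$, with radius $rR$, and obtains a point $x_{c,k}$. It then samples $[c,x_{c,k}]$ $N_1$ times and estimates $f(x_{c,k})-f(c)$ by the $\delta^{-1}$-truncated mean. This takes $2N_1-1\le N$ calls.

Each edge entering level $J-i$ receives $m\lceil2^{i(q+\gamma)}\rceil$ workers. Each of them samples the edge $N_1$ times. The increment of $f$ along the edge is estimated by the $\beta$-truncated mean of all these samples, to which each worker contributes one partial sum.

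Since $m\le(n+2)\ell\le2^n\ell$, the bound \eqref{eq:net} shows that the number of workers used is at most
\[
m(6/r)^n\Big(1+2\sum_{i\ge0}2^{i(q+\gamma-n)}\Big)\le bm(6/r)^n\le\ell(12b/r)^n\le K .
\]
Let $\hat a_c$ be the sum of the edge estimates on the path from $o$ to $c$, plus the average of the $m$ estimates made in cell $c$. The output is
\[
\hat x=\sum_{c\in\mathcal C_J}w_c\cdot\frac1m\sum_{k=1}^mx_{c,k},\qquad
w_c=\frac{e^{-\beta\hat a_c/2}}{\sum_{c'}e^{-\beta\hat a_{c'}/2}} .
\]

\emph{Step 3: one cell.}
Put
\[
\varphi_c=\min_{Q_c}f-f_*,\qquad a_c=\frac1m\sum_kf(x_{c,k})-f_*\ge\varphi_c,
\]
and define the estimation error $Z_c$ by $\hat a_c=a_c+f_*-f(o)+Z_c$. Let $\mathcal F$ be generated by all the points $x_{c,k}$. Given $\mathcal F$, the errors that make up $Z_c$ are independent, and we apply Lemma \ref{Lem:mean} to each. For an edge entering level $J-i$, the exponent in the lemma is at most
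\[
\Big(\beta\cdot6MRr2^i\big(mN_12^{i(q+\gamma)}\big)^{-1/q}\Big)^p=(3/2)^p\,m\,2^{-i\gamma(p-1)} .
\]
For each of the $m$ workers of the cell, whose parameter is $\delta^{-1}=\beta/m$, it is at most $(3/4)^p\le1$. Together with Proposition \ref{Prop:smd}, this gives
\begin{equation}\label{eq:cell}
\E\big[e^{\pm\beta Z_c}\mid\mathcal F\big]\le e^{bm},\qquad\E\,e^{\beta(a_c-\varphi_c)}\le e^{2m}.
\end{equation}

\emph{Step 4: a consequence of convexity.}
Let $\Omega(t)=\sum_{c\in\mathcal C_J}e^{-t\varphi_c}$. We claim that
\begin{equation}\label{eq:doubling}
\Omega(\beta/4)\le7^n\,\Omega(\beta/2).
\end{equation}
For each $c$, let $u_c$ minimize $f$ on $Q_c$, and choose a cell $Q_{c'}$ containing $(u_c+x_*)/2$. Then $\varphi_{c'}\le\varphi_c/2$, so $e^{-\beta\varphi_c/4}\le e^{-\beta\varphi_{c'}/2}$. Moreover, $\|c-(2c'-x_*)\|_S\le3r$. A ball of radius $3r$ contains at most $7^n$ points with pairwise distances greater than $r$. So each $c'$ is chosen at most $7^n$ times, which proves \eqref{eq:doubling}.

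\emph{Step 5: aggregation.}
We compare the weights $w_c$ with the ideal weights $\pi_c=e^{-\beta\varphi_c/2}/\Omega(\beta/2)$, as in localized PAC-Bayesian bounds \cite{Cat07}. By convexity of $f$ and of the exponential,
\[
e^{\beta(f(\hat x)-f_*)/4}\le\sum_cw_ce^{\beta a_c/4}=\frac{\Sigma_1}{\Sigma_2},
\]
where $\Sigma_1=\sum_ce^{-\beta a_c/4-\beta Z_c/2}$ and $\Sigma_2=\sum_ce^{-\beta(a_c+Z_c)/2}$. By Jensen's inequality, \eqref{eq:cell} remains true with all exponents halved. Since $a_c\ge\varphi_c$, we get $\E\Sigma_1\le e^{bm/2}\Omega(\beta/4)$. By convexity of $t\mapsto1/t$,
\[
\E\,\frac{\Omega(\beta/2)}{\Sigma_2}\le\sum_c\pi_c\,\E\,e^{\beta(a_c-\varphi_c+Z_c)/2}\le e^{bm/2+m}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:doubling} now give
\[
\E\,e^{\beta(f(\hat x)-f_*)/8}\le\big(\E\Sigma_1\cdot\E\Sigma_2^{-1}\big)^{1/2}\le7^{n/2}e^{(b+1)m/2}\le e^{n+(b+1)m/2}.
\]
Since $n+\ell\le m$, Markov's inequality shows that $f(\hat x)-f_*\le4(b+3)\delta$ with probability at least $1-\sigma$. It remains to recall that $r<2r_0$ and $N_1\ge N/2$.
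\end{proof}

At $n=q$ every level of the tree would contribute the same error, and the argument above would lose logarithmic factors. We avoid them by comparing averages of $f$ over ellipsoids instead of values at points.

\begin{Prop}\label{Prop:low}
Let $n\le q$ and $\ell\ge1$. From one stochastic subgradient at each of $T$ independent uniform points of $Q$, one can compute an $(\e,\sigma)$-solution with $\e=C_pMR(\ell/T)^{1/q}$. With $T=KN$ this is a $(K,N)$-method.
\end{Prop}

\begin{proof}
Constants in this proof may depend on $n$ and $p$. As $n\le q$, they are bounded in terms of $p$. Ellipsoids are solid and nondegenerate, and for an ellipsoid $A$ we write $tA$ for its dilation about its own center. By John's theorem, every convex body $L$ contains an ellipsoid $\mathcal E$ with $L\subset n\mathcal E$.

Choose affine coordinates in which $B\subset Q\subset nB$, where $B$ is the unit Euclidean ball. In these coordinates $\|G\|_2\le3R\|G\|_*$ by \eqref{eq:norm}. Dividing $f$ and $G$ by $3MR$, we may assume that $\E\|G\|_2^p\le1$, and so $f-f_*\le2n$ on $Q$. For an ellipsoid $A\subset Q$, let $F(A)$ be the average of $f-f_*$ over $A$. Call ellipsoids $A,A'$ \emph{$t$-close} if $A\subset tA'$ and $A'\subset tA$.

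\emph{Step 1: comparing close ellipsoids.}
Let $A,A'\subset Q$ be $t$-close. We construct a vector field $\Phi$, independent of $f$, such that
\begin{equation}\label{eq:flow}
F(A')-F(A)=\int_Q\la g(y),\Phi(y)\ra\,dy,\qquad\|\Phi\|_{L^p}\le C(t).
\end{equation}
The constant $C(t)$ does not depend on the size or the shape of the ellipsoids.

Let $\alpha\le n$ be the largest of all semi-axes of $A$ and $A'$. Each of the two ellipsoids has a semi-axis of length at least $\alpha/t$. Put $\tau=\alpha/(2n)\le1/2$, and let $X,X',U$ be independent and uniform on $A,A',B$. Consider the random polygonal path $\Gamma_s$ in $Q$ with vertices
\[
X,\qquad(1-\tau)X+\tau U,\qquad(1-\tau)X'+\tau U,\qquad X'.
\]
Let $\rho_s$ be the density of $\Gamma_s$, and put $\Phi(y)=\int\rho_s(y)\,\E[\dot\Gamma_s\mid\Gamma_s=y]\,ds$. The identity in \eqref{eq:flow} follows from \eqref{eq:line} and Fubini's theorem. A density satisfies $\|\rho_s\|_{L^p}\le\|\rho_s\|_\infty^{1/q}$, so Minkowski's inequality gives
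\[
\|\Phi\|_{L^p}\le\int\sup\|\dot\Gamma_s\|_2\;\|\rho_s\|_\infty^{1/q}\,ds .
\]

On the first leg $\Gamma_s=(1-s)X+sU$ with $0<s\le\tau$. The speed is at most $n+1$, and
\[
\rho_s(y)=\frac{\Prob\{\|(1-s)X-y\|_2\le s\}}{s^n|B|}.
\]
The event in the numerator confines $X$ to a slab of width $4s$ orthogonal to the longest axis of $A$. Its probability is therefore $O(ts/\alpha)$. Since $s^{-n/q}\le1/s$, this leg contributes at most a constant times
\[
\int_0^\tau(ts/\alpha)^{1/q}\,\frac{ds}s\le q\,t^{1/q}.
\]
The third leg is treated in the same way. Parametrize the middle leg by $[0,1]$. Its speed is at most $\|X-X'\|_2\le2t\alpha$, and the independent term $\tau U$ makes its density at most $1/(\tau^n|B|)$. It contributes $O(t\alpha/\tau)=O(t)$. This proves \eqref{eq:flow}.

Let $y_1,\dots,y_T$ be the query points. The variables $|Q|\la G(y_k,\xi^k),\Phi(y_k)\ra$ are i.i.d.\ with mean $F(A')-F(A)$. Their $p$-th absolute moment is at most $|Q|^{p-1}\|\Phi\|_{L^p}^p\le v^p$, for a constant $v=v(t)$. Given $\theta>0$, choose $\beta>0$ with $(\beta vT^{-1/q})^p=\beta\theta/2$, and let $\Delta_\theta(A',A)$ be their $\beta$-truncated mean. Lemma \ref{Lem:mean} and Markov's inequality give
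\begin{equation}\label{eq:cmp}
\Prob\big\{|\Delta_\theta(A',A)-F(A')+F(A)|>\theta\big\}\le2e^{-\beta\theta/2}=2e^{-T(\theta/(2v))^q}.
\end{equation}

\emph{Step 2: a dictionary of ellipsoids.}
Fix a maximal family $\mathcal D$ of ellipsoids in which no two distinct members are $2$-close. Put $\kappa_0=(4n)^{-n}$. For every convex body $L$ and every $\kappa>0$:
\begin{itemize}
\item[(i)] $L$ contains a member of $\mathcal D$ of volume at least $\kappa_0|L|$;
\item[(ii)] the number of members $A\subset L$ with $|A|\ge\kappa|L|$ is bounded in terms of $\kappa$ and $n$;
\item[(iii)] if $A\subset L$ is an ellipsoid with $|A|\ge\kappa|L|$, then $L\subset(2n/\kappa)A$.
\end{itemize}
For (i), take $\mathcal E\subset L\subset n\mathcal E$. By maximality, some member is $2$-close to $\frac12\mathcal E$. It lies in $\mathcal E$ and has volume at least $4^{-n}|\mathcal E|$.

For (ii), closeness is affinely invariant, so we may assume that $B\subset L\subset nB$. The ellipsoids in $nB$ of volume at least $\kappa|B|$ form a compact set in the Hausdorff metric. It is covered by finitely many neighborhoods, in each of which any two ellipsoids are $2$-close.

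For (iii), assume that $A=B$ and let $y\in L$. The cone with apex $y$ over the central section of $B$ orthogonal to $y$ lies in $L$ and has volume at least $\|y\|_2|B|/(2n)$.

\emph{Step 3: good ellipsoids.}
Let $L(\theta)=\{x\in Q:f(x)-f_*\le\theta\}$. Contracting towards $x_*$ shows that $|L(s\theta)|\le s^n|L(\theta)|$ for $s\ge1$. If $A\subset Q$ and $x\in\frac12A$, the translate of $\frac12A$ centered at $x$ lies in $A$. By Jensen's inequality, $f(x)-f_*\le2^nF(A)$. Consequently, for $\theta>0$,
\begin{equation}\label{eq:half}
\tfrac12A\subset L\big(2^nF(A)\big),\qquad|A|\le2^n\big(1+2^nF(A)/\theta\big)^n|L(\theta)| .
\end{equation}
Let $u_0\ge1$ be an upper bound for all $u\ge0$ that satisfy
\begin{equation}\label{eq:u}
u\le3+\ln\big(2^n(1+2^nu)^n/\kappa_0\big).
\end{equation}
Call $A\in\mathcal D$ \emph{$\theta$-good} if $A\subset Q$, $F(A)\le u_0\theta$ and $|A|\ge e^{-3}\kappa_0|L(\theta)|$.

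Put $L=L(2^{n+1}u_0\theta)$. By \eqref{eq:half}, every $\theta$-good or $2\theta$-good ellipsoid lies in the convex body $H=\{2x-z:x,z\in L\}$. By John's theorem, $|H|\le(3n)^n|L|=O(|L(\theta)|)$. So each of these ellipsoids fills a constant fraction of $H$. By (ii), their number is bounded by a constant. By (iii), any two of them are $t$-close, for a constant $t$ that does not depend on $\theta$, $f$ or $Q$. We fix this $t$.

An ellipsoid that is $t$-close to $A$ lies in $tA$ and has volume at least $t^{-2n}|tA|$. By (ii) again, there is a constant $P\ge1$ such that, for every $\theta$, the set
\[
\mathcal P_\theta=\{(A',A):\ A\text{ is }2\theta\text{-good},\ A'\in\mathcal D,\ A'\subset Q,\ A'\text{ is $t$-close to }A\}
\]
has at most $P$ elements. This set depends on $f$ but not on the sample.

\emph{Step 4: the method.}
Put $\theta_j=2n\cdot2^{-j}$ and $\ell'=\ell+\ln(4P)$. Let $J$ be the largest $j\ge0$ with $T(\theta_j/(2v))^q\ge\ell'$, and let $J=0$ if there is none. Obtain $A_0$ by applying (i) to $Q$; it is $\theta_0$-good. For $j=1,\dots,J$, let $A_j$ minimize
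\[
\Delta_{\theta_j}(A,A_{j-1})-\theta_j\ln|A|
\]
over the finitely many $A\in\mathcal D$ that lie in $Q$ and are $t$-close to $A_{j-1}$. The same sample is used for all $j$. The output $\hat x$ is the center of $A_J$.

Consider the event that, for every $1\le j\le J$, the estimate $\Delta_{\theta_j}$ has error at most $\theta_j$ on all pairs in $\mathcal P_{\theta_j}$. By \eqref{eq:cmp}, it fails with probability at most
\[
2P\sum_{i\ge0}e^{-2^{iq}\ell'}\le4Pe^{-\ell'}=\sigma .
\]
On this event we show by induction that $A_j$ is $\theta_j$-good. Write $\theta=\theta_j$ and assume that $A_{j-1}$ is $2\theta$-good. By (i), there is a member $A^*\subset L(\theta)$ with $|A^*|\ge\kappa_0|L(\theta)|$. It is $\theta$-good, so it is $t$-close to $A_{j-1}$ and takes part in the minimization. Hence
\[
F(A_j)-\theta\ln|A_j|\le F(A^*)+2\theta-\theta\ln|A^*|,
\]
and since $F(A^*)\le\theta$,
\[
0\le\frac{F(A_j)}\theta\le3+\ln\frac{|A_j|}{\kappa_0|L(\theta)|}.
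\]
This gives $|A_j|\ge e^{-3}\kappa_0|L(\theta)|$. Combined with \eqref{eq:half}, it also shows that $u=F(A_j)/\theta$ satisfies \eqref{eq:u}. So $A_j$ is $\theta$-good.

Finally, by Jensen's inequality and the choice of $J$,
\[
f(\hat x)-f_*\le F(A_J)\le u_0\theta_J\le4u_0v(\ell'/T)^{1/q}.
\]
As $\ell'=O(\ell)$, this proves the proposition, and with it Theorem \ref{Th:up}.
\end{proof}

\section{Lower bounds for probability of large deviation}
We now show that the rate $\psi$ cannot be improved. We also show that the loss of linear speedup is not caused by the greater generality of our assumptions: it occurs within the setting of \cite{DGL}.

\begin{Th}\label{Th:low}
Let $Q$ be the Euclidean ball of radius $R$ centered at $0\in\R^n$, let $\|\cdot\|=\|\cdot\|_2$, $d=\frac12\|\cdot\|_2^2$ and $\sigma\le1/20$. Suppose that a $(K,N)$-method outputs an $(\e,\sigma)$-solution for every problem in one of the following classes.
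\begin{itemize}
\item[a)] All problems satisfying \eqref{eq:As}. Then $\e\ge n^{1/2-1/p}MR\psi/720$.
\item[b)] Those of them in which $f=\E f(\cdot,\xi)$ and $G(\cdot,\xi)$ is a subgradient of a convex function $f(\cdot,\xi)$. Then $\e\ge MR\psi/(720n)$.
\item[c)] For $p=2$, $n\ge3$ and $K>\ell$, the problems of class b) with $\E\exp(\|G\|_2^2/M^2)\le e$. Then $\e\ge MR\psi\big/\big(1440\sqrt{3+n^{-1}\ln(K/\ell)}\big)$.
\end{itemize}
\end{Th}

\begin{proof}
By scaling, let $M=R=1$.

\emph{The case $K\le\ell$ or $n\le q$.}
Here the known serial bound suffices \cite{Liu,Zhang}; we recall its proof. Let $\eta=\min\{\frac12,\frac\ell{4KN}\}$ and $f_\pm(x)=\pm\eta^{1/q}x_1$. The oracle returns $\pm\eta^{-1/p}e_1$ with probability $\eta$, and $0$ otherwise. Both problems are in class b). All answers vanish with probability at least $(1-\eta)^{KN}\ge e^{-\ell/2}>2\sigma$, and on this event the output has the same law for both signs. The two residuals sum to $2\eta^{1/q}$ at every point. Hence $\e\ge\eta^{1/q}\ge\psi/2$.

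\emph{The case $K>\ell$ and $n>q$.}
Now $n\ge3$. We use a two-point argument in which the two functions differ only near a hidden point. Put $r=(\ell/K)^{1/n}/120$, $\rho=r\sqrt n$ and
\[
\phi_\pm(z)=\max\Big\{\|z\|_1,\ \rho\pm\frac12\sum_jz_j\Big\},\qquad f_{c,\pm}(x)=a\,\phi_\pm(x-c).
\]
The point $c$ is uniform on the cube $[-\frac1{2\sqrt n},\frac1{2\sqrt n}]^n$, and $a>0$ is chosen below.

We have $\phi_++\phi_-\ge2\rho$ everywhere. At $z=\mp\frac{2\rho}{3n}(1,\dots,1)$ we have $\phi_\pm(z)=2\rho/3$ and $c+z\in Q$. So at every point of $Q$ at least one of $f_{c,+}$, $f_{c,-}$ has residual at least $a\rho/3$.

Choose measurable subgradients $s_\pm(z)\in[-1,1]^n$ of $\phi_\pm$, both equal to $\operatorname{sign}z$ when $\|z\|_1>2\rho$. The answer at $x$ will have law $\mu_s$ with $s=s_\pm(x-c)$, where $\mu_s$ has mean $as$. Suppose that there is a probability measure $\mu^\circ$ such that, for all $s,s'\in[-1,1]^n$,
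\begin{equation}\label{eq:channel}
\mu_s\le e^{n/N}\mu^\circ,\qquad{\rm KL}(\mu_s\|\mu_{s'})\le2n/N .
\end{equation}
Let $\Prob_{c,\pm}$ be the joint law of the seed and all answers. We may assume that each worker makes exactly $N$ calls.

Consider one query $x$ of one worker. It is a function of the seed and of fewer than $N$ answers. By \eqref{eq:channel}, their joint law is at most $e^n$ times the law obtained when the answers are drawn from $\mu^\circ$, and the latter law does not depend on $c$. An $\ell_1$-ball of radius $2\rho$ occupies a fraction at most $n^{n/2}(4\rho)^n/n!\le(4er)^n$ of the cube. Therefore
\begin{equation}\label{eq:hit}
\E_c\,\Prob_{c,+}\{\|x-c\|_1\le2\rho\}\le(4e^2r)^n\le(50r)^n .
\end{equation}
Outside this ball the two oracles coincide. By the chain rule for relative entropy,
\[
\E_c\,{\rm KL}(\Prob_{c,+}\|\Prob_{c,-})\le KN\cdot\frac{2n}N(50r)^n=2n(5/12)^n\ell\le\ell/2 .
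\]
Fix $c$ for which the divergence is at most $\ell/2$. The Bretagnolle--Huber inequality \cite[Ch.~2]{Tsy} states that $\Prob(\mathcal A)+\Prob'(\mathcal A^{\rm c})\ge\frac12e^{-{\rm KL}(\Prob\|\Prob')}$ for every event $\mathcal A$. Apply it to the event that the residual of the output for $f_{c,+}$ is at least $a\rho/3$. For one of the two signs, the residual is then at least $a\rho/3$ with probability at least $\frac14\sqrt\sigma>\sigma$. Thus
\begin{equation}\label{eq:final}
\e\ge ar\sqrt n/3 .
\end{equation}
It remains to choose $\mu_s$ and $a$ in each class.

a) Let the coordinates of $G$ be independent, with $G_j=\pm2aN$ with probabilities $(1\pm s_j/2)/(2N)$, and $G_j=0$ otherwise. Then $\E G=as$. The law of $G_j$ is dominated by a measure of mass $1+1/(2N)$ that does not depend on $s$. The divergence between two such laws is at most $(\ln3)/N$. So \eqref{eq:channel} holds. The number $k$ of nonzero coordinates satisfies $\E k^{p/2}\le\E k=n/N$. Hence $\E\|G\|_2^p\le(2aN)^pn/N$, which equals $1$ for $a=\frac12N^{-1/q}n^{-1/p}$. Substitute this in \eqref{eq:final}.

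b) Let $f(x,\xi)=aN\chi\cdot(\phi_\pm(x-c)+\la\zeta,x\ra)$. Here $\chi$ is Bernoulli with mean $1/N$, the coordinates of $\zeta$ have density $e^{-|t|/n}/(2n)$, and all these variables are independent. Then $G=aN\chi(s+\zeta)$. The densities of $s+\zeta$ and $s'+\zeta$ have ratio at most $e^{\|s-s'\|_1/n}$. So all $\mu_s$ are dominated by a measure of mass $1+(e-1)/N$, the divergences are at most $2/N$, and \eqref{eq:channel} holds. Also $\E\|G\|_2^p\le(aN)^pN^{-1}(n+2n^3)^{p/2}\le1$ for $a=\frac12N^{-1/q}n^{-3/2}$. Substitute this in \eqref{eq:final}.

c) Let $f(x,\xi)=f_{c,\pm}(x)+\la\xi,x\ra$ with $\xi\sim{\rm N}(0,\nu^2I)$ and $\nu^2=1/(16n)$. Put $u=\ln\frac1{4er}$, so that $2\le u\le3+n^{-1}\ln(K/\ell)$, and let $a=\nu/\sqrt{uN}$. Then
\[
\E e^{\|G\|_2^2}\le e^{2a^2n}(1-4\nu^2)^{-n/2}\le e,\qquad{\rm KL}(\mu_s\|\mu_{s'})\le\frac{2na^2}{\nu^2}\le\frac{2n}N .
\]
The first condition in \eqref{eq:channel} fails, but it was used only to obtain the bound $(50r)^n$ in \eqref{eq:hit}. Let $\Lambda$ be the likelihood ratio of the earlier answers of the worker with respect to pure noise ${\rm N}(0,\nu^2I)$. Under pure noise, conditioning step by step gives
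\[
\E\Lambda^u\le\exp\big(u(u-1)Nna^2/(2\nu^2)\big)\le e^{un/2}.
\]
By H\"older's inequality, the left side of \eqref{eq:hit} is at most
\[
e^{n/2}(4er)^{n(1-1/u)}=(4e^{5/2}r)^n\le(50r)^n .
\]
So \eqref{eq:final} holds, and it gives $\e\ge r/(12\sqrt{uN})$.
\end{proof}

We close with Nesterov's question, which asks in the formulation of \cite{DGL} when several experts working separately can replace one sage who thinks for a long time. Let $p=2$ and let $\e$ be small compared with $MR$. The sage needs $\Theta(M^2R^2\ell/\e^2)$ days. By Theorems \ref{Th:up} and \ref{Th:low}, the number of days that each of $K$ experts needs is, up to rounding and absolute constants,
\[
\frac{M^2R^2}{\e^2}\cdot\frac\ell K\quad\text{if }K\le\ell\text{ or }n\le2,\qquad\quad
\frac{M^2R^2}{\e^2}\Big(\frac\ell K\Big)^{2/n}\quad\text{otherwise.}
\]
On the line and in the plane, the work can be divided without loss all the way down to one day per expert. From dimension three on, it can be divided without loss exactly when $K=O(\ln(1/\sigma))$, and further experts shorten the time by the factor $(\ell/K)^{2/n}$. Under a $p$-th moment assumption, unlimited division is possible exactly when $n\le p/(p-1)$.

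\begin{thebibliography}{99}
\bibitem{DGL} \textit{Dvurechensky P., Gasnikov A., Lagunovskaya A.} Parallel algorithms and probability of large deviation for stochastic optimization problems. 2017. arXiv:1701.01830.
\bibitem{NV} \textit{Nesterov Yu., Vial J.-Ph.} Confidence level solutions for stochastic programming. Automatica. 2008. V.~44. P.~1559--1568.
\bibitem{NNTJ} \textit{Nazin A., Nemirovsky A., Tsybakov A., Juditsky A.} Algorithms of robust stochastic optimization based on mirror descent method. Automation and Remote Control. 2019. V.~80.
\bibitem{Liu} \textit{Liu Z.} Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: a refined analysis. ICLR, 2026. arXiv:2512.23178.
\bibitem{Zhang} \textit{Zhang H., Wu W., Zhang C., Li Y., Zheng C., Fang C., Li H., Lin Z.} Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. 2026. arXiv:2610.00260.
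\bibitem{vP} \textit{van Parys B.} A stochastic subgradient method with optimal failure exponent. 2026. arXiv:2609.37425.
\bibitem{DDXZ} \textit{Davis D., Drusvyatskiy D., Xiao L., Zhang J.} From low probability to high confidence in stochastic convex optimization. 2019. arXiv:1907.13307.
\bibitem{SZ} \textit{Sidford A., Zhang C.} Quantum speedups for stochastic optimization. 2023. arXiv:2308.01582.
\bibitem{JST} \textit{Jambulapati A., Sidford A., Tian K.} Closing the computational-query depth gap in parallel stochastic convex optimization. 2024. arXiv:2406.07373.
\bibitem{Nem} \textit{Nemirovski A.} On parallel complexity of nonsmooth convex optimization. J. Complexity. 1994. V.~10. P.~451--463.
\bibitem{Wood} \textit{Woodworth B., Wang J., Smith A., McMahan B., Srebro N.} Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. 2018. arXiv:1805.10222.
\bibitem{DRY} \textit{Duchi J., Ruan F., Yun C.} Minimax bounds on stochastic batched convex optimization. COLT, 2018.
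\bibitem{SSG1} \textit{Salehkaleybar S., Sharifnassab A., Golestani S.J.} One-shot federated learning: theoretical limits and algorithms to achieve them. J. Mach. Learn. Res. 2021. V.~22. arXiv:1905.04634.
\bibitem{SSG2} \textit{Sharifnassab A., Salehkaleybar S., Golestani S.J.} Order optimal bounds for one-shot federated learning over non-convex loss functions. E-print, 2021.
\bibitem{NJLS} \textit{Nemirovski A., Juditsky A., Lan G., Shapiro A.} Robust stochastic approximation approach to stochastic programming. SIAM J. Optim. 2009. V.~19. P.~1574--1609.
\bibitem{Cat12} \textit{Catoni O.} Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincar\'e Probab. Statist. 2012. V.~48.
\bibitem{Stein} \textit{Stein S.} The symmetry function in a convex body. Pacific J. Math. 1956. V.~6.
\bibitem{Cat07} \textit{Catoni O.} PAC-Bayesian supervised classification: the thermodynamics of statistical learning. IMS Lecture Notes, V.~56, 2007.
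\bibitem{Tsy} \textit{Tsybakov A.} Introduction to nonparametric estimation. Springer, 2009.
\end{thebibliography}
\end{document}
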